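# A SHORT PROOF OF AN INTERIOR POINT BOUND FOR MINIMUM COST FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimum cost flow problem with integer data of absolute value at most $M$ on a connected digraph $(V,E)$ without parallel arcs. Masuzawa, Mizuno, and Mori proved that an interior point algorithm solves it with $O(|E|^{0.5}\log(|V|M))$ iterations of $O(|V|^3)$ arithmetic operations each. We give a short and self-contained proof of these bounds. Our algorithm keeps one variable per arc and looks only at the nearer of its two bounds. Its convergence reduces to an elementary lemma on two real numbers, and no slack variables, dual problem, or maximum flow computation are needed. An appendix covers the original iteration as well.

## 1. Introduction

Let $G=(V,E)$ be a connected digraph with $|V|\ge2$. Let $A$ be its node-arc incidence matrix, with $+1$ at the head and $-1$ at the tail of each arc. The minimum cost flow problem is

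$$
(P)\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u .
$$

The costs $c$, demands $b$, and capacities $u>0$ are integers of absolute value at most $M$, and $\sum_v b_v=0$. As in [8], arcs are ordered pairs of nodes, so $|V|-1\le|E|\le|V|^2$. We exclude loops, whose flow is decided by the sign of their cost. Also as in [8], running time means the number of exact arithmetic operations and comparisons.

Masuzawa, Mizuno, and Mori [8] solved (P) by an interior point algorithm with $O(|E|^{0.5}\log(|V|M))$ iterations, $O(|V|^3)$ operations per iteration, and $O(|V|^3|E|^{0.5}\log(|V|M))$ operations in all. Their proof quotes a convergence theorem of Mizuno [10] and follows a two-phase sequence of targets. It justifies an artificial problem by bounding dual solutions, and it reaches an exact optimum through Carathéodory's theorem and a maximum flow computation.

Faster algorithms are known, among them those of Vaidya [13], Daitch and Spielman [5], Chen et al. [4], and the recent preprint of Wice [14]. Our concern is the simplicity of the proof, and the following works are closer in that respect. Becker and Karrenbauer [2] remove the capacities by subdividing arcs, reduce a potential function by separate primal and dual steps, and finish with a crossover procedure; see also [3]. Axiotis, Mądry, and Vladu [1, Section 3] analyze a basic method for unit capacities, with several correction steps per iteration. Mehlhorn and Saxena [9] give an elementary primal-dual analysis for general linear programs. The shortest convergence proof that we know is that of Roos and Vial [12]. It is based on the fact that, for a variable with one bound, a Newton step squares the residual exactly.

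We observe that a variable with two bounds can be treated as if only the nearer bound were present. The squaring identity can fail only when a step crosses the midpoint of the interval, and there it survives as an inequality (Lemma 1). This has three consequences.

- An iteration is a single least squares problem in the node potentials. The slack variables and capacity multipliers, which even [12] would have to introduce for (P) and then eliminate, never appear.
- The midpoint of the capacity intervals is already central, so there is no centering phase.
- The same lemma bounds the error in cost, so no dual feasible solution is required.

Together with a rounding argument, this gives all three bounds of [8] (Theorem 5). We do not assume that $u\ge2$ or that (P) is feasible.

We have not seen Lemma 1 elsewhere. The other ingredients are known, and we prove them where they are used. The least squares step and the one-sided identity come from [12]. Mądry [7] measures errors against the smaller residual capacity of an arc, although he keeps the usual two-sided barrier. The half-capacity artificial network is standard (see [4] and [14, Section 2.1]), as is rounding along fractional cycles (see Kang and Payor [6]).

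Section 2 presents the algorithm for networks in which the half-capacity flow is feasible. Section 3 reduces (P) to that case. Section 4 turns the last iterate into an exact optimum, and Section 5 counts the operations. Since Theorem 4 of [8] is worded for the particular iteration of that paper, the Appendix proves the bounds for that iteration too. Sections 2–5 do not depend on it.

## 2. The algorithm

Products, quotients, absolute values, and inequalities of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

In this section the network has $n$ nodes and $m$ arcs, and we assume that $u/2$ is a feasible flow. Put $B=A\,\mathrm{diag}(u)$ and $d=uc/2$. The substitution $x=u(1+z)/2$ turns the problem into

$$
\min\ d^Tz\quad\text{subject to}\quad Bz=0,\quad |z|\le1,
$$

where $d^Tz$ differs from $c^Tx$ by a constant. For numbers or vectors $z$ and $g$, define the residual

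$$
H(z,g)=z+(1-|z|)\,g .
$$

Let $\theta=1/(5\lceil\sqrt m\,\rceil)$ and $t_0=1/(1+u^T|c|)$. The algorithm is as follows.

**Step 1:** Set $z=0$ and $t=t_0$.

**Step 2:** If $t\ge2m$, output $x=u(1+z)/2$ and stop.

**Step 3:** Find $y\in R^n$ minimizing the norm of $h=H(z,\,td-B^Ty)$.

**Step 4:** Replace $z$ by $z-(1-|z|)h$ and $t$ by $(1+\theta)t$. Return to Step 2.

Steps 3 and 4 perform one Newton step on $Bz=0$ for the barrier function $t\,d^Tz+\sum_a\omega_*(|z_a|)$. Here $\omega_*(s)=-s-\log(1-s)$ is a function familiar from the theory of self-concordance [11]. The proof does not use this interpretation.

**Lemma 1** *Let $z$ and $g$ be real numbers such that $|z|<1$ and $h=H(z,g)$ satisfies $|h|\le1/2$. Put $z'=z-(1-|z|)h$. Then*

*(a) $|z'|<1$ and $|H(z',g)|\le h^2$;*

*(b) $g(z-z^*)\le3/2$ for every $z^*\in[-1,1]$.*

**Proof:** Changing the signs of $z,g,z^*$ changes those of $h$ and $z'$, so we may assume $z\ge0$. The definitions of $h$ and $z'$ then read

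$$
(1-z)(1-g)=1-h,\qquad 1-z'=(1-z)(1+h).
$$

The first equation gives $g\le h$, because $0<1-z\le1$ and $1-h>0$. The two together give $(1-z')(1-g)=1-h^2$, that is,

$$
(1)\qquad z'+(1-z')g=h^2 .
$$

(a) We have $|z'|\le z+(1-z)/2<1$. If $z'\ge0$, then (1) says that $H(z',g)=h^2$. If $z'<0$, then $0\le z<(1-z)h\le h$, so $z'\ge-h$ and $(1-z)g=h-z>0$. Thus both $-z'$ and $g$ lie in $(0,h]$, and (1) gives

$$
H(z',g)=h^2+2z'g\in[-h^2,h^2].
$$

(b) If $g\le0$, then $g(z-z^*)\le-g(1-z)=z-h\le3/2$. If $g>0$, then $g(z-z^*)\le2g\le2h\le1$. □

**Theorem 2** *Suppose that $u/2$ is feasible. At every visit to Step 2,*

$$
(2)\qquad Bz=0,\qquad |z|<1,\qquad \|H(z,g)\|\le\tfrac12\ \text{ for some } g=td-B^Ty .
$$

*The output $x$ is a feasible flow, and $c^Tx<c^Tx^*+1$ for every feasible flow $x^*$.*

**Proof:** Initially (2) holds with $y=0$, since $\|t_0d\|\le t_0u^T|c|/2\le1/2$.

Suppose that (2) holds, and take $g=td-B^Ty$ for the minimizer $y$ of Step 3. Then $\|h\|\le1/2$. The normal equations of this least squares problem are

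$$
(3)\qquad B\big((1-|z|)h\big)=0,
$$

so the next point $z'$ satisfies $Bz'=0$. Lemma 1(a), applied to each arc, gives $|z'|<1$ and $\|H(z',g)\|\le\|h\|^2\le1/4$. The vector $(1+\theta)g$ has the form required for the next value of $t$, and

$$
\|H(z',(1+\theta)g)\|=\|(1+\theta)H(z',g)-\theta z'\|\le\frac{1+\theta}{4}+\theta\sqrt m\le\frac3{10}+\frac15=\frac12 .
$$

This proves (2).

At termination, take $g$ as in (2) and write $x^*=u(1+z^*)/2$. Since $B(z-z^*)=0$, Lemma 1(b) gives

$$
t\,c^T(x-x^*)=g^T(z-z^*)\le 3m/2<t .\qquad\square
$$

## 3. An artificial problem having a central initial point

We now make the half-capacity flow feasible. Put

$$
r=b-Au/2,\qquad K=1+u^T|c| .
$$

Add a node $s$ of demand $0$. For each $v\in V$, add the arc $(s,v)$ if $r_v>0$ and the arc $(v,s)$ if $r_v<0$. Give this artificial arc the integer capacity $2|r_v|$ and the cost $K$. Call the resulting problem $(\bar P)$.

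When every arc carries half of its capacity, the net inflow is $(Au/2)_v+r_v=b_v$ at $v\in V$, and it is $-\sum_v r_v=0$ at $s$. Hence Section 2 applies to $(\bar P)$.

**Theorem 3** *Let $\hat x$ be an integral optimal solution of $(\bar P)$. If $\hat x$ vanishes on the artificial arcs, its restriction to $E$ is optimal for (P). Otherwise (P) is infeasible.*

**Proof:** The feasible flows of (P) are the feasible flows of $(\bar P)$ that vanish on the artificial arcs. This gives the first claim. In the other case $\hat x$ pays at least $K$ on the artificial arcs. On $E$ it saves at most $u^T|c|<K$ against any feasible flow of (P). Such a flow would therefore be cheaper than $\hat x$, so none exists. □

## 4. A stopping criterion

The next theorem shows that the accuracy reached in Theorem 2 is enough.

**Theorem 4** *Consider a network with $n$ nodes, $m$ arcs, and integer data. From a feasible flow $x$ and its integer part $\lfloor x\rfloor$, we can compute an integral feasible flow $\hat x$ with $c^T\hat x\le c^Tx$ in $O(nm)$ operations. If $c^Tx<c^Tx^*+1$ for every feasible flow $x^*$, then $\hat x$ is optimal.*

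**Proof:** Call an arc fractional if its flow is not an integer. As the demands are integers, no node meets exactly one fractional arc. So if a fractional arc exists, we can walk along fractional arcs, ignoring directions and never leaving a node by the arc just used, until we close a cycle. With linked lists of the fractional arcs at each node, this takes $O(n)$ operations.

Push flow around the cycle, in a direction that does not increase the cost, until the flow on one of its arcs becomes an integer. Every flow value stays between its floor and its ceiling, so the flow remains feasible. Integral arcs are never changed, and hence at most $m$ rounds produce $\hat x$.

For the last claim, round an arbitrary feasible flow $x^*$ to $\hat x^*$ in the same way. Then $c^T\hat x\le c^Tx<c^T\hat x^*+1$. Both ends are integers, so $c^T\hat x\le c^T\hat x^*\le c^Tx^*$. □

## 5. Computational complexity

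We can now state the main result.

**Theorem 5** *Under the assumptions of Section 1, apply the algorithm of Section 2 to $(\bar P)$ and round its output by Theorem 4. This yields an integral optimal solution of (P) or shows that (P) is infeasible. It takes $O(|E|^{0.5}\log(|V|M))$ iterations, $O(|V|^3)$ arithmetic operations per iteration, and $O(|V|^3|E|^{0.5}\log(|V|M))$ arithmetic operations in all.*

Correctness is given by Theorems 2, 3, and 4. The network of $(\bar P)$ has $n=|V|+1$ nodes and $m\le|E|+|V|=O(|E|)$ arcs, and it is built in $O(|E|)$ operations. Its costs and capacities have absolute value at most $3|E|M^2$. The integer parts of the output can therefore be found by bisection in $O(|E|\log(|V|M))$ operations, and the rounding takes $O(|V||E|)$ more. The following two lemmas complete the proof.

**Lemma 6** *The algorithm stops after $O(|E|^{0.5}\log(|V|M))$ iterations.*

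**Proof:** The parameter $t$ at least doubles in every $1/\theta=O(|E|^{0.5})$ iterations. It has to grow by the factor $2m/t_0$, which is bounded by a polynomial in $|V|M$. □

**Lemma 7** *One iteration takes $O(|V|^3)$ arithmetic operations.*

**Proof:** With $R=\mathrm{diag}(1-|z|)$, the normal equations (3) are the $n\times n$ system

$$
BR^2B^Ty=BR(z+tRd).
$$

Each column of $B$ has two nonzero entries, so the system is formed in $O(n^2+m)$ operations. Normal equations are always solvable, and Gaussian elimination finds a solution in $O(n^3)$ operations. The rest of the iteration takes $O(m)$. □

## 6. Conclusions

We have reproved the iteration bound, the bound per iteration, and the total bound of [8] for the exact solution of (P). The convergence proof consists of the identity (1), a check of the case in which a step crosses the midpoint, and one triangle inequality.

Section 2 uses no property of the matrix $B$. The network enters only through the artificial arcs, the rounding along cycles, and the sparsity in Lemma 7. Like [8], we count arithmetic operations and make no claim about the bit length of the iterates.

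## Appendix. The original iteration

We prove the same bounds for the iteration of [8, Section 2], run on the artificial problem of [8, Section 3] and finished by Theorem 4. The convergence statement is Mizuno's [10], and the estimate used to prove it is a standard one for primal-dual methods.

Let $A,b,c,u$ now be the data of that artificial problem. It has $n=O(|V|)$ nodes and $m=O(|E|)$ arcs. An interior point consists of $\xi=(x,w)>0$, $\sigma=(p,q)>0$, and $y$ such that

$$
Ax=b,\qquad x+w=u,\qquad A^Ty-q+p=c .
$$

At the initial point [8, (17)], the components of $\xi$ and $\sigma$ are by definition positive integers of size $O(|V|M)$. Let $v^0=\xi\sigma$ at that point.

Say that $\pi$ is *near* $v>0$ if $\|(\pi-v)/\sqrt v\|\le0.3\sqrt{v_{\min}}$. This implies $0.7v\le\pi\le1.3v$. Starting from $v=v^0$, each iteration chooses a target $v'$ near the current target $v$. It then moves to $\xi'=\xi+\Delta\xi$ and $\sigma'=\sigma+\Delta\sigma$, where, with $\pi=\xi\sigma$,

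$$
(4)\qquad \sigma\Delta\xi+\xi\Delta\sigma=v'-\pi,\quad A\Delta x=0,\quad \Delta w=-\Delta x,\quad A^T\Delta y=\Delta q-\Delta p .
$$

It stops when all components of $\xi\sigma$ are below $\epsilon=(n+m)^{-2}$.

*Cost of a step.* Write $v'-\pi=(\alpha,\beta)$, $f=\alpha/x-\beta/w$, and $D=\mathrm{diag}(p/x+q/w)^{-1}$. Then (4) reduces to $\Delta x=D(A^T\Delta y+f)$ and $ADA^T\Delta y=-ADf$. These are normal equations, solved in $O(n^3)$ operations as in Lemma 7. Adding a constant to $\Delta y$ gives the normalization $\Delta y_1=0$ of [8].

*Convergence.* Suppose that $\pi$ is near $v$, as it is initially. Put $\eta=\xi'\sigma'-v'=\Delta\xi\,\Delta\sigma$. By (4), the components of $\eta$ sum to $-\Delta x^TA^T\Delta y=0$, and

$$
4\pi\eta=4(\sigma\Delta\xi)(\xi\Delta\sigma)\le(v'-\pi)^2 .
$$

Hence the positive and the negative parts of $\eta$ each have sum at most

$$
\frac14\left\|\frac{v'-\pi}{\sqrt\pi}\right\|^2\le\frac{0.6^2\,v_{\min}}{4\cdot0.7}\le\frac{0.6^2\,v'_{\min}}{4\cdot0.7^2}<0.2\,v'_{\min}.
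$$

So $\|\eta\|\le0.2\sqrt2\,v'_{\min}<0.3\,v'_{\min}$, and $\xi'\sigma'$ is near $v'$. The new point is interior, since $\xi'\sigma'>0$ and $\sigma\xi'+\xi\sigma'=\pi+v'>0$.

*Number of steps.* Let $\tau=0.3/\sqrt{2m}$. The first targets of [8] have components $\max(v^0_i,\mu)$, where $\mu$ rises from $v^0_{\min}$ to $v^0_{\max}$, each time as far as nearness permits. The later targets have all components equal to $\mu$, which is multiplied by $1-\tau$ in each step.

In both phases $v_{\min}=\mu$, so changing every component by at most $\tau\mu$ gives a near target. Thus the first phase gains a factor of at least $1+\tau$ in every step but the last, and the steps of the second phase are admissible. After $O(|E|^{0.5}\log(|V|M))$ steps we have $\mu\le\epsilon/2$, and then $\xi\sigma\le1.3\mu<\epsilon$.

*Exact solution.* At termination, every feasible flow $x^*$, with $\xi^*=(x^*,u-x^*)$, satisfies

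$$
c^T(x-x^*)=\sigma^T(\xi-\xi^*)\le\sigma^T\xi<2m\epsilon<1 .
$$

Theorem 4 now gives an optimal flow of the artificial problem. If a dual optimum is also wanted, recall that shortest path distances in the residual network of an optimal flow, measured from a new source joined to all nodes at cost $0$, are optimal node potentials. The Bellman–Ford algorithm finds them in $O(nm)$ operations. The total is $O(|V|^3|E|^{0.5}\log(|V|M))$, as stated in [8, Theorem 4]. □
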